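# Convergence up to rotations of an inertial proximal method for tame bilevel monotone equilibrium problems

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine the asymptotic behaviour of the inertial proximal method of Balhag, Mazgouri and Théra when its geometric (Fitzpatrick) condition is dropped. The data are finite dimensional and semialgebraic, or definable in any o-minimal structure. For arbitrary step sizes and any nondecreasing unbounded penalty sequence, every bounded trajectory is, up to a vanishing error, a constant plus finitely many rotations in orthogonal planes. This gives a necessary and sufficient condition for convergence. For a semialgebraic problem in $\mathbb R^d$, the condition involves at most $d/2$ pairs of exponents. We also characterize the parameters that work for all problems. With constant steps, logarithmic and exponential penalties solve every semialgebraic problem with a nonempty bounded solution set, whereas every power penalty fails on some such problem.

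---

Let $K\subset\mathbb R^d$ be nonempty, closed and convex, and let $f:K\times K\to\mathbb R$. Following Blum and Oettli [7], an equilibrium of $f$ is a point $\bar x\in K$ with
$$f(\bar x,y)\ge0\quad\forall y\in K.\tag{EP}$$
Write $S_f$ for the set of equilibria. A second bifunction $g$ selects among them through the bilevel problem of [14]: find $\bar x\in S_f$ with
$$g(\bar x,y)\ge0\quad\forall y\in S_f.\tag{BEP}$$
Its solution set is denoted by $S$. Hierarchical convex programs, nested variational inequalities and selection problems for zero-sum games all have this form.

Moudafi [23] solved (BEP) by a penalized proximal method under a hypothesis on the unknown trajectory. Chbani and Riahi [15] replaced it by a hypothesis on the data. Balhag, Mazgouri and Théra [6] then introduced the following scheme.

> **Algorithm (IPA).** Choose $\alpha\ge0$, positive sequences $(\lambda_n)$, $(\beta_n)$, and $x_0,x_1\in K$. For $n\ge1$ put $y_n=x_n+\alpha(x_n-x_{n-1})$, and let $x_{n+1}\in K$ solve
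> $$\beta_nf(x_{n+1},y)+g(x_{n+1},y)+\frac1{\lambda_n}\langle x_{n+1}-y_n,y-x_{n+1}\rangle\ge0\quad\forall y\in K.\tag{1}$$

They proved weak convergence in Hilbert spaces for $\alpha<1/3$, $\liminf\lambda_n>0$ and $\beta_n\to\infty$, under a qualification condition and the geometric condition
$$\sum_n\lambda_n\beta_n\Big[\mathcal F_f\Big(u,\frac{2p}{\beta_n}\Big)-\sigma_{S_f}\Big(\frac{2p}{\beta_n}\Big)\Big]<\infty\qquad(u\in S_f,\ p\in N_{S_f}(u)).\tag{G}$$
Here $\mathcal F_f(u,p)=\sup_{y\in K}\{\langle p,y\rangle+f(y,u)\}$, and $\sigma$ and $N$ denote support functions and normal cones. Their paper closes with the problem of obtaining convergence without (G).

Conditions of this type come from [4, 11] and still underlie the theory [2]. Recent work uses them to prove convergence of the iterates when the upper level is a convex minimization [8, 10], and of averages when it is merely monotone [9, 20]. Without them, the standard conclusion for finite dimensional hierarchical minimization is $\operatorname{dist}(x_n,S)\to0$ [13, 22].

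We describe the iterates themselves, with no such condition, when $f$ and $g$ are tame and $(\beta_n)$ is nondecreasing.

* Every bounded trajectory satisfies
$$x_n=\bar x+\sum_{j=1}^m\rho_j(\cos\theta_{j,n}\,e_j+\sin\theta_{j,n}\,e_j')+o(1),\qquad\theta_{j,n}=\frac1{1-\alpha}\sum_{k<n}\lambda_k\omega_j(\beta_k),$$
with orthonormal vectors $e_j,e_j'$ and tame functions $\omega_j$. Its cluster set is a point or a flat torus (Theorem 1).
* A necessary and sufficient condition replaces (G) (Theorem 2). For semialgebraic data it is a finite list of series tests (Corollary 1).
* We find exactly which parameters give convergence on all tame problems (Theorem 3). For constant steps and semialgebraic data, they are those with $\liminf\log\beta_n/\log n\in\{0,+\infty\}$ (Corollary 2).

The closest structural result is that of Dafermos and Slemrod [17]: an autonomous contraction semigroup acts isometrically on its limit sets. It does not detect the rotations above, whose speeds may tend to zero and which then take place inside the stationary set of the limit problem. The role of square-summable steps for a planar rotation is classical [12, 24]. Comparison with a path of finite length comes from [3]; see [5] for a convergence theorem for exponential penalties, and [18] for tameness in sweeping processes. Our separation argument adapts the known duality between invariant measures and auxiliary functions (see [25]). The main new step, Lemma 4 with Proposition 1, shows that a nearly invariant measure forces a monotone operator to be nearly linear and skew along an affine subspace.

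## 1. Background and technical lemmata

Matrices carry the Frobenius norm, and $B_R$ is the closed ball of radius $R$ about $0$. We identify $\mathbb C$ with $\mathbb R^2$ when taking inner products. The notation "$+\,\ell^1$" stands for an absolutely summable sequence.

**Definition 1.** A bifunction $h:K\times K\to\mathbb R$ is *admissible* if, for all $x,y,z\in K$:

* $h(x,x)=0$, and $h(x,\cdot)$ is convex and lower semicontinuous;
* $h(x,y)+h(y,x)\le0$;
* $\limsup_{t\downarrow0}h(x+t(z-x),y)\le h(x,y)$.

**Lemma 1** ([7, 16]). *Let $h$ be admissible. Its equilibria form the closed convex set $\{x\in K:h(y,x)\le0\ \forall y\in K\}$, which is nonempty if $K$ is compact. The set*
$$M^h=\{(p,v)\in K\times\mathbb R^d:\ h(p,y)\ge\langle v,y-p\rangle\ \ \forall y\in K\}$$
*is monotone. For every $x\in\mathbb R^d$ and $\lambda>0$, exactly one $(p,v)\in M^h$ satisfies $p+\lambda v=x$.*

Throughout the paper,
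$$0\le\alpha<\tfrac13,\qquad\lambda_n>0,\qquad0<\beta_1\le\beta_2\le\cdots\to\infty,\qquad\tau_n:=\frac{\lambda_n}{1-\alpha}.$$

We fix an o-minimal structure on the real field and call its sets and maps *definable*, or tame. The reader may think of semialgebraic sets. A *curve* is a definable map on $(0,\infty)$. Unless stated otherwise, properties of curves are required only for large $\beta$. We use the following facts [19].

* **(O1)** First-order formulas in definable sets give definable sets. This covers closures, infima and, by Carathéodory's theorem, convex hulls.
* **(O2)** A definable family of nonempty sets has a definable selection.
* **(O3)** A real curve is eventually $C^1$, monotone and of constant sign. Hence a bounded curve $c$ has a limit $c_\infty$, and $c_n:=c(\beta_n)$ satisfies $\sum\|c_{n+1}-c_n\|<\infty$.
* **(O4)** A real semialgebraic curve is eventually zero or equivalent to $k\beta^{-r}$, with $k\ne0$ and $r\in\mathbb Q$. We call $r$ its *exponent*. In the first case we put $r=\infty$ and $\beta^{-\infty}=0$. Only finitely many exponents occur in a semialgebraic family of curves.

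Put $\mathcal L\xi_n=\xi_{n+1}-\xi_n-\alpha(\xi_n-\xi_{n-1})$. The next lemma is a perturbed form of the estimate of Alvarez and Attouch [1].

**Lemma 2.** *Suppose $\langle\mathcal L\xi_n,\xi_{n+1}\rangle\le\varepsilon_n(1+\|\xi_{n+1}\|)$ for $n\ge n_0$, where $\varepsilon_n\ge0$ and $\sigma=\sum\varepsilon_n<\infty$. Then $s=\sup\|\xi_n\|$ and $\sum\|\xi_{n+1}-\xi_n\|^2$ are finite. If $\xi_{n_0-1}=\xi_{n_0}=0$, then $s^2\le6\sigma(1+s)$.*

*Proof.* Let $\Delta_n=\|\xi_n-\xi_{n-1}\|^2$ and $E_n=\|\xi_n\|^2-\alpha\|\xi_{n-1}\|^2+2\alpha\Delta_n$. Since $\|\xi_{n-1}\|^2\le2\|\xi_n\|^2+2\Delta_n$, we have $E_n\ge\|\xi_n\|^2/3$. For $\hat\xi=\xi_n+\alpha(\xi_n-\xi_{n-1})$,
$$\|\hat\xi\|^2=(1+\alpha)\|\xi_n\|^2-\alpha\|\xi_{n-1}\|^2+\alpha(1+\alpha)\Delta_n,\qquad\|\xi_{n+1}-\hat\xi\|^2\ge(1-\alpha)(\Delta_{n+1}-\alpha\Delta_n).$$
Therefore
$$2\langle\mathcal L\xi_n,\xi_{n+1}\rangle=\|\xi_{n+1}\|^2-\|\hat\xi\|^2+\|\xi_{n+1}-\hat\xi\|^2\ge E_{n+1}-E_n+(1-3\alpha)\Delta_{n+1}.\tag{2}$$
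Summation shows that $s_N=\max_{n_0\le n\le N}\|\xi_n\|$ satisfies $s_N^2/3\le E_{n_0}+2\sigma(1+s_N)$. This proves both claims about $s$, and (2) then gives $\sum\Delta_n<\infty$. ∎

For $k=1,2$, let $\mathcal I_k$ be the vector space of real curves $\omega$ with $(\lambda_n\omega(\beta_n))\in\ell^k$. Then $\mathcal I_1\subset\mathcal I_2$. By (O3),
$$\delta\in\mathcal I_1,\quad\omega\notin\mathcal I_1\quad\Longrightarrow\quad\delta=o(\omega).\tag{3}$$
Fix an algebraic complement $\mathcal R$ of $\mathcal I_1$ in $\mathcal I_2$, and put
$$\theta_n(\omega)=\sum_{k<n}\tau_k\,\omega(\beta_k).$$
A *trigonometric sum* is a sequence $T_n=\sum_{\nu\in\mathcal R}b_\nu e^{i\theta_n(\nu)}$ with finitely many nonzero coefficients $b_\nu\in\mathbb C^d$.

**Lemma 3.** *Let $F\ne\{0\}$ be a finite dimensional subspace of $\mathcal R$. There are weights $\pi_n\ge0$ with $\sum\pi_n=\infty$ such that the weighted means of $e^{i\theta_n(\nu)}$ tend to $0$ for every $\nu\in F\setminus\{0\}$. Consequently, every trigonometric sum satisfies*
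$$\|b_\nu\|\le\limsup_n\|T_n\|\qquad(\nu\in\mathcal R).\tag{4}$$

*Proof.* Elements of $F\setminus\{0\}$ with pairwise different orders of growth are linearly independent. So some $\nu_*\in F\setminus\{0\}$ is $O(|\nu|)$ for all $\nu\in F\setminus\{0\}$. Put $\pi_n=\tau_n|\nu_*(\beta_n)|$.

For such a $\nu$, the sequence $t_n=\tau_n\nu(\beta_n)$ is in $\ell^2$, and
$$it_ne^{i\theta_n(\nu)}=e^{i\theta_{n+1}(\nu)}-e^{i\theta_n(\nu)}+O(t_n^2).\tag{5}$$
Thus $\sum t_ne^{i\theta_n(\nu)}$ has bounded partial sums. By (O3), $\pi_n/t_n$ has bounded variation for large $n$. Abel summation shows that $\sum\pi_ne^{i\theta_n(\nu)}$ has bounded partial sums too, which proves the first claim. For (4), take weighted means of $e^{-i\theta_n(\nu)}T_n$. ∎

Now let $M\subset\mathbb R^d\times\mathbb R^d$ be monotone, let $D\subset B_R$ be compact, and suppose $M_D=\{(p,v)\in M:p\in D\}$ is nonempty. To a random pair $(P,V)$ with finitely many values in $M_D$, associate
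$$c=\mathbb EP,\qquad\bar v=\mathbb EV,\qquad C=\mathbb E[XX^T],\qquad Q=\mathbb E[VX^T],\qquad\text{where }X=P-c.$$
Let $\mathcal G(M,D)$ be the closure of the set of these quadruples. The *defect* of a quadruple is
$$\chi=\|\bar v\|+\|Q+Q^T\|.$$
It measures how fast the mean and covariance of $P$ change when $P$ moves with velocity $-V$.

Recall that $M$ is *3-monotone* if $\langle v_1,p_1-p_2\rangle+\langle v_2,p_2-p_3\rangle+\langle v_3,p_3-p_1\rangle\ge0$ for any three of its elements.

**Lemma 4.** *There is $L=L(d,R)$ such that every element of $\mathcal G(M,D)$ satisfies:*

* *(a) $\|Cv-Q(p-c)\|\le2R\langle v,p-c\rangle+L\chi(1+\|p\|)$ for all $(p,v)\in M$;*
* *(b) $\|CQ-QC\|\le L\chi$;*
* *(c) $\|CQ\|\le L\chi$ if $M$ is 3-monotone;*
* *(d) $\min_{p\in D}\|(I-\Pi)(p-c)\|^2\le\operatorname{tr}((I-\Pi)C)$ for every orthogonal projector $\Pi$.*

*Moreover, $\chi$ attains its minimum on $\mathcal G(M,D)$.*

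*Proof.* By continuity it suffices to prove (a)–(d) for the quadruple of a random pair. Note that $\|X\|\le2R$ and $\operatorname{tr}Q=O(\chi)$.

Fix $(p,v)\in M$ and put $x=p-c$. By monotonicity, $Z=\langle v-V,x-X\rangle\ge0$. Expanding,
$$\mathbb EZ=\langle v,x\rangle-\langle\bar v,x\rangle+\operatorname{tr}Q,\qquad\mathbb E[ZX]=-Cv-Q^Tx+\mathbb E[\langle V,X\rangle X].$$
Apply $\mathbb EZ\ge0$ with $(p,v)$ equal to each value of $(P,V)$. This gives $\langle V,X\rangle\ge-O(\chi)$. As this variable has mean $\operatorname{tr}Q$, it follows that $\mathbb E|\langle V,X\rangle|=O(\chi)$. Now (a) follows from $\|\mathbb E[ZX]\|\le2R\,\mathbb EZ$ and $Q^T=-Q+O(\chi)$.

Averaging (a) over the values of $(P,V)$ gives $\mathbb E\|CV-QX\|=O(\chi)$. Since $\mathbb E[(CV-QX)X^T]=CQ-QC$, we obtain (b).

For (c), take three independent copies of the pair and put
$$Z'=\langle V_1,X_1-X_2\rangle+\langle V_2,X_2-X_3\rangle+\langle V_3,X_3-X_1\rangle\ge0.$$
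Then $\mathbb EZ'=3\operatorname{tr}Q$ and $\mathbb E[Z'X_2X_1^T]=-CQ$, so $\|CQ\|\le12R^2\operatorname{tr}Q$. Claim (d) holds because its right side equals $\mathbb E\|(I-\Pi)X\|^2$.

Finally, take random pairs whose defects tend to the infimum. Then $c$, $\bar v$ and $C$ stay bounded. Let $Y$ be the span of the differences $p-p'$ with $(p,v),(p',v')\in M_D$. By (a), $Q(p-p')$ stays bounded for each such difference. Also $Q$ vanishes on $Y^\perp$, since $X\in Y$. So $Q$ stays bounded, and a subsequence converges to a minimizer. ∎

## 2. The main results

From now on $f$ and $g$ are admissible and definable. Put $h_\beta=\beta f+g$ and $M_\beta=M^{h_\beta}$. This is a definable family of monotone sets.

A *run* is a sequence in $K$ that satisfies (1) for all $n$ from some starting index $n_0\ge1$ on. For a run, put
$$p_n=x_{n+1},\qquad v_n=\frac{y_n-x_{n+1}}{\lambda_n}.$$
Then (1) says that $(p_n,v_n)\in M_{\beta_n}$, and $\mathcal Lx_n=-\lambda_nv_n$.

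**Lemma 5.**

* *(i) Every bounded run satisfies $\sum\|x_{n+1}-x_n\|^2<\infty$.*
* *(ii) If $S$ is nonempty and bounded, every run is bounded.*
* *(iii) If $\inf\lambda_n>0$, all cluster points of a bounded run lie in $S$.*
* *(iv) If $\sum\lambda_n=\infty$, the limit of a convergent run lies in $S$.*

*Proof.* We begin with an observation. Let $K'\subset K$ be closed and convex, let $z_k\to z$ in $K'$, and let $b_k\to\infty$. Suppose that
$$\liminf_kh_{b_k}(y,z_k)\le0\qquad\forall y\in K'.\tag{6}$$
Then $z$ solves the bilevel problem posed on $K'$. Indeed, lower semicontinuity gives $f(y,z)\le0$ for all $y\in K'$. If $y$ is an equilibrium of $f$ on $K'$, then $f(y,z_k)\ge0$, so $g(y,z)\le0$. It remains to apply Lemma 1 at both levels.

For large $R$, use (O2) to choose a curve $u(\beta)$ of equilibria of $h_\beta$ on $K\cap B_R$. Suppose that
$$h_{\beta_n}(u_n,x_{n+1})\ge0\quad\text{for all large }n.\tag{7}$$
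Monotonicity and (1) give $\langle\mathcal Lx_n,x_{n+1}-u_n\rangle\le0$. By (O3), Lemma 2 then applies to $\xi_{n+1}=x_{n+1}-u_n$. So the run is bounded and has square-summable increments.

(i) If $B_R$ contains the run, then (7) holds.

(ii) Choose $R$ with $S\subset\operatorname{int}B_R$. An equilibrium of $f$ on $K\cap B_R$ that lies in the open ball belongs to $S_f$, because local minima of convex functions are global. These equilibria form a convex set that meets the open ball, and $S_f$ is closed. Hence they form exactly $S_f\cap B_R$. The same argument for $g$ shows that the bilevel problem on $K\cap B_R$ has solution set $S$.

By the observation, $u_\infty\in S$. Thus $\|u(\beta)\|<R$ eventually, so $u(\beta)$ is an equilibrium of $h_\beta$ on all of $K$, and (7) holds.

(iii) By (i), $v_n\to0$. Since $h_{\beta_n}(y,x_{n+1})\le\langle v_n,x_{n+1}-y\rangle$, condition (6) holds on $K$ along every convergent subsequence.

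(iv) Apply (2) to $\xi_n=x_n-y$. It gives $2\lambda_nh_{\beta_n}(y,x_{n+1})\le E_n-E_{n+1}$ with $E_n\ge0$. As $\sum\lambda_n=\infty$, (6) follows. ∎

### 2.1. Asymptotic analysis without the geometric condition

Fix a bounded run and put $w_n=(x_n-\alpha x_{n-1})/(1-\alpha)$. By Lemma 5(i), $w_n-x_n\to0$ and
$$\begin{gathered}(p_n,v_n)\in M_{\beta_n},\qquad w_{n+1}=w_n-\tau_nv_n,\qquad\sup\|w_n\|<\infty,\\ \sum\big(\|w_{n+1}-w_n\|^2+\|p_n-w_n\|^2\big)<\infty.\end{gathered}\tag{8}$$

Let $b$ and $\Lambda$ be bounded curves of vectors and of symmetric matrices, and put $\Psi_n(w)=\langle b_n,w\rangle+\langle\Lambda_nw,w\rangle$. Then
$$\Psi_n(w_n)-\Psi_{n+1}(w_{n+1})=\tau_n\langle b_n+2\Lambda_np_n,v_n\rangle+\ell^1.\tag{9}$$
Indeed, $\Psi_n(w_n)-\Psi_n(w_{n+1})=\langle b_n+\Lambda_n(w_n+w_{n+1}),\tau_nv_n\rangle$. Replacing $w_n+w_{n+1}$ by $2p_n$ costs a product of two $\ell^2$ sequences. Replacing $\Psi_n(w_{n+1})$ by $\Psi_{n+1}(w_{n+1})$ costs an $\ell^1$ sequence, by (O3).

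**Proposition 1.** *Let $D$ be a compact semialgebraic set containing $p_n$ for all large $n$. There are $\rho>0$, a bounded curve $c$, a curve $\Pi$ of orthogonal projectors, a curve $W=\Pi W\Pi$ of skew-symmetric matrices, and a nonnegative $\delta\in\mathcal I_1$ such that, for large $\beta$,*
$$\rho\,\|\Pi v-W(p-c)\|\le\langle v,p-c\rangle+\delta(1+\|p\|)\qquad\forall(p,v)\in M_\beta.\tag{10}$$
*The affine space $c_\infty+\operatorname{ran}\Pi_\infty$ meets $D$. If the sets $M_\beta$ are 3-monotone, then moreover $\|W\|\in\mathcal I_1$.*

*Proof.* Let $D\subset B_R$. The set of $\beta$ with $(M_\beta)_D\ne\emptyset$ is definable and unbounded, so it contains all large $\beta$. The family $\mathcal G(M_\beta,D)$ is definable by (O1), since each quadruple is a polynomial function of $\mathbb E(P,V,PP^T,VP^T)$. Choose a curve $(c,\bar v,C,Q)\in\mathcal G(M_\beta,D)$ of minimal defect $\chi(\beta)$.

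**Step 1: $\chi\in\mathcal I_1$.** Let $\chi_0(\beta)$ be the distance from the origin to the closed convex hull of
$$\{(v,\ vp^T+pv^T):(p,v)\in(M_\beta)_D\}.$$
For a random pair, $Q+Q^T=\mathbb E[VP^T+PV^T]-\bar vc^T-c\bar v^T$. Hence $\chi\le(2+2R)\chi_0$.

If $\chi_0$ is eventually zero, we are done. Otherwise it is eventually positive. Normalizing the point of least norm in the hull gives a curve $(b,\Lambda)$ of unit norm with
$$\langle b+2\Lambda p,v\rangle\ge\chi_0(\beta)\qquad\forall(p,v)\in(M_\beta)_D.$$
Insert $(p_n,v_n)$ and sum (9). Since $\Psi_n(w_n)$ is bounded, $\sum\tau_n\chi_0(\beta_n)<\infty$.

**Step 2: construction of $\Pi$ and $W$.** Work in a definable orthonormal eigenbasis of $C$, with eigenvalues $\mu_1\ge\dots\ge\mu_d\ge0$. Let $\mu_1,\dots,\mu_k$ be those with a positive limit, and let $\Pi$ project onto the first $k$ basis vectors. Then $\operatorname{tr}((I-\Pi)C)\to0$. By Lemma 4(d) and compactness, $c_\infty+\operatorname{ran}\Pi_\infty$ meets $D$.

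If $k=0$, take $W=0$; then (10) follows from Lemma 4(a). Otherwise put
$$W_{ij}=\frac{Q_{ij}-Q_{ji}}{\mu_i+\mu_j}\quad(i,j\le k),\qquad W_{ij}=0\quad\text{otherwise}.$$
Lemma 4(b) says that $(\mu_i-\mu_j)Q_{ij}=O(\chi)$. Hence $Q_{ij}=O(\chi)$ for $i\le k<j$. For $i,j\le k$,
$$\mu_iW_{ij}-Q_{ij}=\frac{(\mu_i-\mu_j)Q_{ij}}{\mu_i+\mu_j}+O(\chi)=O(\chi).$$
Thus $CW=\Pi Q+O(\chi)$, and therefore
$$\mu_k\|\Pi v-W(p-c)\|\le\|Cv-Q(p-c)\|+O(\chi)\|p-c\|.$$
Lemma 4(a) now gives (10), with $\rho=\lim\mu_k/(4R)$ and $\delta$ a constant multiple of $\chi$.

In the 3-monotone case, Lemma 4(c) gives $Q_{ij}=O(\chi)$ for all $i\le k$, so $W=O(\chi)$. ∎

**Theorem 1.** *Let $(x_n)$ be a bounded run. There are an integer $0\le m\le d/2$, a point $\bar x$, radii $\rho_j>0$, orthonormal vectors $e_1,e_1',\dots,e_m,e_m'$, and positive curves $\omega_j\in\mathcal I_2\setminus\mathcal I_1$ such that*
$$x_n=\bar x+\sum_{j=1}^m\rho_j\big(\cos\theta_n(\omega_j)\,e_j+\sin\theta_n(\omega_j)\,e_j'\big)+o(1).\tag{11}$$
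*The cluster set of the run is*
$$\Big\{\bar x+\sum_j\rho_j(\cos\phi_j\,e_j+\sin\phi_j\,e_j'):\ \phi\in\mathbb T\Big\}$$
*for a subtorus $\mathbb T$ of $(\mathbb R/2\pi\mathbb Z)^m$. The run converges if and only if $m=0$.*

*Proof.* Fix $\varepsilon>0$. Let $D$ be a finite union of closed balls of radius $\varepsilon$, centred at cluster points, whose interiors cover the cluster set. Apply Proposition 1 to $D$.

**Step 1: the projected motion is linear up to summable errors.** By (10),
$$\psi_n:=\langle v_n,p_n-c_n\rangle+\delta_n(1+\|p_n\|)\ge0$$
for large $n$. With $b=-c$ and $\Lambda=I/2$, identity (9) becomes $\Psi_n(w_n)-\Psi_{n+1}(w_{n+1})=\tau_n\psi_n+\ell^1$. Hence $\sum\tau_n\psi_n<\infty$, and $\|w_n-c_\infty\|$ converges. Using (10) again,
$$\tau_n\Pi_nv_n=\tau_nW_n(p_n-c_n)+\ell^1.\tag{12}$$

**Step 2: integration.** By (O2), the complexification of $\operatorname{ran}\Pi$ has a definable orthonormal basis of eigenvectors of $W$. Let $a$ be one of them, with $Wa=-i\omega a$ and $\omega$ real. Then $a^*W=-i\omega a^*$. Put
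$$\zeta_n=a_n^*(w_n-c_n),\qquad\eta_n=a_n^*(p_n-c_n),\qquad t_n=\tau_n\omega(\beta_n).$$
By (8), (12) and (O3),
$$\zeta_{n+1}-\zeta_n=it_n\eta_n+\ell^1.$$
The sequences $\zeta_{n+1}-\zeta_n$ and $\eta_n-\zeta_n$ are in $\ell^2$. Hence $(t_n\eta_n)\in\ell^2$, and
$$|\zeta_{n+1}|^2-|\zeta_n|^2=2\operatorname{Re}\big(\bar\eta_n(\zeta_{n+1}-\zeta_n)\big)+\ell^1.$$
The right side is summable because $\operatorname{Re}(it_n|\eta_n|^2)=0$. So $|\zeta_n|$ converges.

If its limit is positive, then $(t_n)\in\ell^2$ and $\zeta_{n+1}=e^{it_n}\zeta_n+\ell^1$. Thus $e^{-i\theta_n(\omega)}\zeta_n$ converges. Let $\nu$ be the component of $\omega\in\mathcal I_2$ in $\mathcal R$. Since $\theta_n(\omega)-\theta_n(\nu)$ converges, we conclude that
$$\text{either}\quad\zeta_n\to0,\qquad\text{or}\quad\omega\in\mathcal I_2\ \text{ and }\ \zeta_n=\zeta\,e^{i\theta_n(\nu)}+o(1)\ \text{ for some }\zeta\in\mathbb C.\tag{13}$$

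**Step 3: approximation by a trigonometric sum.** The squared distance from $w_n$ to $c_\infty+\operatorname{ran}\Pi_\infty$ equals
$$\|w_n-c_\infty\|^2-\sum_a|\zeta_n|^2+o(1),$$
where the sum runs over the eigenbasis. So this distance converges. The affine space meets $D$ and thus passes within $\varepsilon$ of a cluster point. Hence the limiting distance is at most $\varepsilon$.

By (13), there is a trigonometric sum $T^\varepsilon$ with
$$\limsup_n\|w_n-T_n^\varepsilon\|\le\varepsilon.$$
It has at most $d+1$ nonzero coefficients $b_\nu^\varepsilon$. Those with $\nu\ne0$ are pairwise orthogonal, because they are combinations of disjoint subsets of the orthonormal vectors $a_\infty$.

**Step 4: passage to the limit.** By (4), $\|b_\nu^\varepsilon-b_\nu^{\varepsilon'}\|\le\varepsilon+\varepsilon'$. So $b_\nu^\varepsilon\to b_\nu$ as $\varepsilon\to0$, with $\|b_\nu^\varepsilon-b_\nu\|\le\varepsilon$. At most $d+1$ of the $b_\nu$ are nonzero, and those with $\nu\ne0$ are pairwise orthogonal. The corresponding sum $T$ satisfies $\|T_n-T_n^\varepsilon\|\le2(d+1)\varepsilon$. Therefore $x_n-T_n\to0$.

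Since $x_n$ is real, (4) applied to $T-\bar T$ gives $b_{-\nu}=\bar b_\nu$. Let $\omega_1,\dots,\omega_m$ be the eventually positive $\nu\in\mathcal R$ with $b_\nu\ne0$. Orthogonality of all the vectors $b_{\omega_j},\bar b_{\omega_j}$ means that $2b_{\omega_j}=\rho_j(e_j-ie_j')$ for a real orthonormal family. This is (11), with $\bar x=b_0$.

**Step 5: the cluster set.** Let $\mathbb T$ consist of the $\phi\in(\mathbb R/2\pi\mathbb Z)^m$ such that $\sum k_j\phi_j=0$ whenever $k\in\mathbb Z^m$ and $\sum k_j\omega_j=0$. These $k$ are the integer points of a linear subspace, so $\mathbb T$ is a subtorus. It contains every vector $(\theta_n(\omega_j))_j$.

By Lemma 3, each nontrivial character of $\mathbb T$ has weighted mean zero along these vectors, for one common choice of weights. By Weyl's criterion, they visit every nonempty open subset of $\mathbb T$ infinitely often. This identifies the cluster set. If $m\ge1$, the sequence $e^{i\theta_n(\omega_1)}$ has modulus one and mean zero, so the run diverges. ∎

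**Remark 1.** The expansion of $(w_n)$ used only (8) and the fact that $(M_\beta)$ is a definable family of monotone sets. It therefore holds for any method satisfying (8), and for any definable dependence on $\beta$.

### 2.2. A necessary and sufficient condition for convergence

**Definition 2.** A *rotating disc* of the problem consists of a number $\rho>0$, a bounded curve $c$, a curve $U$ of real-linear isometries $\mathbb C\to\mathbb R^d$, and real curves $\omega>0$ and $\delta\ge0$ with $\delta=o(\omega)$, such that for large $\beta$
$$\langle v+\omega U(iz),\ p-c-Uz\rangle\ge-\delta(1+\|p\|)\qquad\forall(p,v)\in M_\beta,\ |z|\le\rho.\tag{14}$$
We call $\omega$ its *frequency* and $\delta$ its *loss*.

This notion does not involve the parameters of the algorithm. Apart from the factor $1+\|p\|$, (14) bounds the Fitzpatrick gap of $M_\beta$ (the Brézis–Haraux function of [2]) along a rigid rotation. The disc is *resonant* for $(\lambda_n,\beta_n)$ if
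$$\sum\lambda_n\omega(\beta_n)=\infty,\qquad\sum\lambda_n^2\omega(\beta_n)^2<\infty,\qquad\sum\lambda_n\delta(\beta_n)<\infty.\tag{15}$$

**Lemma 6.** *Consider a resonant disc that satisfies (14), $\omega>0$, $\delta\ge0$ and $\|c\|\le R$ for all $\beta\ge\beta_{n_0}$. If*
$$\Sigma=\sum_{n\ge n_0}\big(\lambda_n^2\omega(\beta_n)^2+\lambda_n\delta_n+\|c_{n+1}-c_n\|+\|U_{n+1}-U_n\|\big)$$
*is smaller than a positive constant depending only on $\rho$ and $R$, then some run started at $n_0$ is bounded and divergent.*

*Proof.* First, each point $x=c+Uz$ with $|z|\le\rho$ lies in $K$. Indeed, for $s>0$, Lemma 1 gives $(p,v)\in M_\beta$ with $v+\omega U(iz)=-s(p-x)$. Then (14) reads $s\|p-x\|^2\le\delta(1+\|p\|)$, so $p\to x$ as $s\to\infty$.

Put $s_{n_0-1}=0$ and $z_{n_0-1}=z_{n_0}=\rho$. For $n\ge n_0$, define
$$s_n=\alpha s_{n-1}+\lambda_n\omega(\beta_n),\qquad z_{n+1}=e^{is_n}z_n.$$
Then $s_n>0$, $\sum s_n=\infty$ and $\sum s_n^2\le\Sigma/(1-\alpha)^2$. Hence every point of the circle $|z|=\rho$ is a cluster point of $(z_n)$. Taylor expansion gives
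$$\mathcal Lz_n=i\lambda_n\omega(\beta_n)z_{n+1}+O(s_n^2+s_{n-1}^2).$$

Put $\hat x_{n+1}=c_n+U_nz_{n+1}$, where for $n<n_0$ we use the values $c_{n_0}$ and $U_{n_0}$. Then
$$\mathcal L\hat x_n=\lambda_n\omega(\beta_n)U_n(iz_{n+1})+r_n,\qquad\sum\|r_n\|=O(\Sigma).$$
Start the run at $\hat x_{n_0-1}=\hat x_{n_0}\in K$, and put $\xi_n=x_n-\hat x_n$. By (14),
$$\langle\mathcal L\xi_n,\xi_{n+1}\rangle\le\big((1+R+\rho)\lambda_n\delta_n+\|r_n\|\big)(1+\|\xi_{n+1}\|).$$
For small $\Sigma$, Lemma 2 gives $\sup\|\xi_n\|\le\rho/2$. Since $(\hat x_n)$ is bounded and has two cluster points at distance $2\rho$, the run is bounded and divergent. ∎

**Theorem 2.**

* *(i) All bounded runs, from all starting indices, converge if and only if the problem has no resonant disc.*
* *(ii) The frequencies of the rotating discs of a problem fall into at most $d/2$ classes for the relation $\omega/\omega'\to1$. Every $\omega_j$ in (11) belongs to one of these classes, whatever the parameters and the initial points.*

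*In particular, if $S$ is nonempty and bounded and $\sum\lambda_n=\infty$, the absence of resonant discs is necessary and sufficient for all runs to converge to solutions of (BEP).*

*Proof.* (i) A resonant disc gives a bounded divergent run, by Lemma 6 with $n_0$ large.

Conversely, let a bounded run diverge, and let $\omega_j$ occur in (11). For small $\varepsilon$, the coefficient $b_{\omega_j}^\varepsilon$ in the proof of Theorem 1 is nonzero. So the corresponding $W$ has a curve of unit eigenvectors $a$ with $Wa=-i\omega a$ and $\omega-\omega_j\in\mathcal I_1$. Thus $\omega\in\mathcal I_2\setminus\mathcal I_1$. By (3), $\omega/\omega_j\to1$ and $\delta=o(\omega)$.

As $\omega>0$, the vectors $a$ and $\bar a$ are orthogonal. Hence $Uz=\sqrt2\operatorname{Re}(za)$ is an isometry into $\operatorname{ran}\Pi$, and $WUz=-\omega U(iz)$. For $y=Uz$ with $|z|\le\rho$, skew-symmetry and (10) give
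$$\langle v-Wy,p-c-y\rangle=\langle v,p-c\rangle-\langle\Pi v-W(p-c),y\rangle\ge-\delta(1+\|p\|).$$
This is a resonant disc. We have proved (i) and the second sentence of (ii).

(ii) Take two discs, and mark the second with primes. Put $x=c+Uz$ and $w=-\omega U(iz)$, and define $x',w'$ likewise. Let $\tilde x,\tilde w,\tilde\delta$ be the averages of the primed and unprimed quantities. Choose $s>\tilde\delta$ and, by Lemma 1, a pair $(p,v)\in M_\beta$ with $v-\tilde w=-s(p-\tilde x)$. Averaging the two inequalities (14) gives
$$\tfrac14\langle w-w',x-x'\rangle\ge s\|p-\tilde x\|^2-\tilde\delta(1+\|p\|)\ge-\tilde\delta(2+\|\tilde x\|).$$

Let $N=U^TU'$, and let $G$ be the $2\times2$ matrix of multiplication by $i$. Then
$$\langle w-w',x-x'\rangle=\langle w-w',c-c'\rangle+\langle z,(\omega'NG-\omega GN)z'\rangle.$$
Adding the inequalities for $(z,z')$ and $(-z,-z')$ removes the first term. Since $z$ and $z'$ range over discs of fixed radii and $G$ is orthogonal,
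$$|\omega-\omega'|\,\|N\|\le\|\omega'NG-\omega GN\|=O(\delta+\delta')=o(\omega+\omega').$$
By (O3), $\omega/\omega'$ has a limit in $[0,\infty]$. If this limit is not $1$, then $N\to0$, so the planes $U_\infty\mathbb C$ and $U'_\infty\mathbb C$ are orthogonal. There are at most $d/2$ mutually orthogonal planes. ∎

**Corollary 1.** *Let $f$ and $g$ be semialgebraic. There are at most $d/2$ pairs $(q_j,r_j)\in\mathbb Q\times(\mathbb Q\cup\{\infty\})$, with $q_j<r_j$ and depending only on the problem, that have the following property. For every choice of parameters, a bounded divergent run exists if and only if, for some $j$,*
$$\sum\lambda_n\beta_n^{-q_j}=\infty,\qquad\sum\lambda_n^2\beta_n^{-2q_j}<\infty,\qquad\sum\lambda_n\beta_n^{-r_j}<\infty.\tag{16}$$
*For constant steps and $\beta_n=n^\gamma$, this means that $1/\min(2q_j,r_j)<\gamma\le1/q_j$ for some $j$ with $q_j>0$.*

*Proof.* Work in the semialgebraic structure. Let the $q_j$ be the distinct exponents of the frequencies of rotating discs. By Theorem 2(ii), there are at most $d/2$ of them.

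Let $\delta^j(R,\beta)$ be the least $\delta\ge0$ for which (14) holds at this $\beta$ with $\rho=1/R$, for some $c\in B_R$, some isometry $U$ and some $\omega\in[\beta^{-q_j}/R,R\beta^{-q_j}]$. There is $R_j$ such that this minimum exists for $R\ge R_j$ and large $\beta$, because a disc with frequency exponent $q_j$ exists and $(c,U,\omega)$ ranges over a compact set.

The function $\delta^j$ is semialgebraic. By (O4), the curves $\delta^j(R,\cdot)$ with $R\ge R_j$ have a largest exponent $r_j$.

Every disc with frequency exponent $q_j$ has loss $\delta\ge\delta^j(R,\cdot)$ for some $R\ge R_j$. Hence $\beta^{-r_j}=O(\delta)$, and in particular $r_j>q_j$. Conversely, (O2) provides a disc whose frequency and loss have exponents exactly $q_j$ and $r_j$. So a resonant disc exists if and only if (16) holds for some $j$. ∎

### 2.3. Parameters that work for every problem

**Theorem 3.** *Assume $\sum\lambda_n=\infty$. The following are equivalent.*

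* *(i) For every definable problem, in any dimension, with $S$ nonempty and bounded, every run started at $n_0=1$ converges to a point of $S$.*
* *(ii) No real curve $\omega$ satisfies $(\lambda_n\omega(\beta_n))\in\ell^2\setminus\ell^1$.*

*If (ii) fails, there is a counterexample with $d\le5$, $K$ compact, $f$ antisymmetric and concave–convex, and $g(x,y)=\langle Bx,y-x\rangle$ with $B$ affine.*

*Proof.* Theorem 1 and Lemma 5 show that (ii) implies (i). Suppose that (ii) fails, and take a positive $\omega_0\in\mathcal I_2\setminus\mathcal I_1$. Below, $\eta>0$ is a small constant.

If $\omega_0$ does not tend to $0$, then $(\lambda_n)\in\ell^2\setminus\ell^1$. Take for $K$ the closed unit disc of $\mathbb C$, with $f=0$ and $Bx=-i\eta x$. This is a rotating disc of frequency $\eta$ and loss $0$. For small $\eta$, Lemma 6 applies with $n_0=1$.

Assume now that $\omega_0\to0$.

**Step 1: a monotone set.** Put $\kappa_0(\epsilon)=\epsilon\,\omega_0(1/\epsilon)$ and $\kappa_0(0)=0$. On a small interval $(0,\epsilon_0]$, this function is positive and $C^1$, with monotone derivative. Since $\kappa_0(\epsilon)/\epsilon\to0$, the derivative tends to $0$ at $0$ and is nondecreasing. Replace $\kappa_0$ beyond $\epsilon_0$ by its tangent line.

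For $\epsilon\in[0,1/\beta_1]$ put
$$\kappa=\eta\kappa_0,\qquad t=\sqrt{\kappa'},\qquad s=\sqrt{1-t^2},$$
with $\eta$ so small that $\kappa'\le1$. In $\mathbb C\times\mathbb C\times\mathbb R$, let $\Gamma$ be the compact definable set of pairs
$$p=(sz,\ tz,\ t),\qquad a=(-i\kappa sz,\ -i(\kappa-\epsilon)tz,\ 2\epsilon),\qquad|z|\le1,\quad0\le\epsilon\le1/\beta_1.$$

Take two such pairs with $\epsilon_1\ge\epsilon_2$, so that $t_1\ge t_2$. By the mean value theorem, $\kappa_1-\kappa_2=(\epsilon_1-\epsilon_2)\bar t^{\,2}$ for some $\bar t\in[t_2,t_1]$. Direct computation gives
$$\langle a_1-a_2,p_1-p_2\rangle=(\epsilon_1-\epsilon_2)\Big[\operatorname{Re}(iz_1\bar z_2)\big(\bar t^{\,2}(s_1s_2+t_1t_2)-t_1t_2\big)+2(t_1-t_2)\Big].$$
We have $|\bar t^{\,2}-t_1t_2|\le t_1-t_2$. Since $s_2\ge s_1$, we also have $0\le1-s_1s_2-t_1t_2\le t_1-t_2$. So the square bracket is nonnegative, and $\Gamma$ is monotone.

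**Step 2: the bifunctions.** We use a saddle function in the manner of Krauss [21]. Let $Z$ be the convex hull of $\{(p,a,\langle a,p\rangle):(p,a)\in\Gamma\}$, and let $K$ be its projection onto the first component. Both sets are compact. On $K\times K$ put
$$\Phi(x,y)=\max\{\langle a,y\rangle-r:(x,a,r)\in Z\},\qquad f(x,y)=\tfrac12\big(\Phi(x,y)-\Phi(y,x)\big).$$
The function $\Phi$ is definable, concave and upper semicontinuous in $x$, and convex and continuous in $y$. Hence $f$ is admissible, antisymmetric and concave–convex.

The inequality $\langle a,x'\rangle+\langle a',x\rangle\le r+r'$ holds for any two generators of $Z$, by monotonicity of $\Gamma$. It is affine in each triple, so it holds on $Z\times Z$. Thus $\Phi(x,y)+\Phi(y,x)\le0$, and
$$f(p,y)\ge\Phi(p,y)\ge\langle a,y-p\rangle\qquad((p,a)\in\Gamma,\ y\in K).$$
Finally, take the monotone affine map $B(z_1,z_2,\xi)=(0,-iz_2,-2)$. As $K$ is compact, $S$ is nonempty and bounded.

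**Step 3: divergence.** For $\beta=1/\epsilon\ge\beta_1$, the set $M_\beta$ contains the pairs
$$(p,\ \beta a+Bp)=\big(c+Uz,\ -\omega U(iz)\big),\qquad|z|\le1,$$
where $c=(0,0,t)$, $Uz=(sz,tz,0)$ and $\omega=\kappa/\epsilon$. By monotonicity of $M_\beta$, (14) holds for all $\beta\ge\beta_1$, with $\rho=1$ and $\delta=0$.

For large $\beta$ we have $\omega=\eta\omega_0$, so the disc is resonant. Moreover $t$ is monotone and $O(\sqrt\eta)$, so $\Sigma=O(\sqrt\eta)$ with $n_0=1$. For small $\eta$, Lemma 6 gives a divergent run. ∎

**Corollary 2.** *Suppose $0<\inf\lambda_n\le\sup\lambda_n<\infty$. Then (IPA) converges to a solution of every semialgebraic problem with nonempty bounded $S$, from all initial points, if and only if*
$$\liminf_{n\to\infty}\frac{\log\beta_n}{\log n}\in\{0,+\infty\}.$$

*Proof.* By (O4), condition (ii) of Theorem 3 says that $(\beta_n^{-q})\notin\ell^2\setminus\ell^1$ for every rational $q>0$. For a nondecreasing sequence, the exponent of convergence $q^*=\inf\{q>0:\sum\beta_n^{-q}<\infty\}$ equals $\limsup\log n/\log\beta_n$.

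If $0<q^*<\infty$, every rational $q\in(q^*/2,q^*)$ violates (ii). If $q^*=0$, all these sequences are in $\ell^1$. If $q^*=\infty$, none is in $\ell^2$. ∎

Thus $\beta_n=\log(n+1)$ and $\beta_n=2^n$ work for all such problems, and no choice $\beta_n=n^\gamma$ does.

## 3. Application to optimization and saddle point problems

### 3.1. Hierarchical minimization

Call a bifunction $h$ *3-monotone* if $h(x,y)+h(y,z)+h(z,x)\le0$ on $K$.

**Corollary 3.** *If $f$ and $g$ are 3-monotone, every bounded run converges. If in addition $S$ is nonempty and bounded and $\sum\lambda_n=\infty$, every run converges to a point of $S$.*

*Proof.* The sets $M_\beta$ are 3-monotone, so $\|W\|\in\mathcal I_1$ in Proposition 1. Hence only $\nu=0$ occurs in (13), and $m=0$. Lemma 5 gives the second claim. ∎

This applies to $f(x,y)=\psi(y)-\psi(x)$ and $g(x,y)=\varphi(y)-\varphi(x)$, for definable convex lower semicontinuous functions $\psi,\varphi:K\to\mathbb R$. No growth condition on $\psi$ and no relation between $\lambda_n$ and $\beta_n$ is needed. Cabot's iteration [13], $x_{n+1}=\operatorname{prox}_{\mu_n(\psi+\epsilon_n\varphi)}(x_n)$ with $\epsilon_n\downarrow0$, is the case $\alpha=0$, $\beta_n=1/\epsilon_n$, $\lambda_n=\mu_n\epsilon_n$.

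### 3.2. Equilibrium problem under a saddle point constraint

Take $K=\mathbb C^2$, $f(x,y)=\langle Ax,y-x\rangle$ and $g(x,y)=\langle Bx,y-x\rangle$, with
$$A(z_1,z_2)=(0,iz_2),\qquad B(z_1,z_2)=(iz_2,iz_1).$$
Both maps are skew. With $z_2=u+iv$, the lower level is the saddle point problem for the function $-uv$. One finds $S=S_f=\mathbb C\times\{0\}$. Condition (G) fails for every choice of parameters, since $\mathcal F_f(x,p)=+\infty$ for $x\in S_f$ and $p\ne0$. All runs are bounded, by Lemma 2 with $\xi_n=x_n$.

Here $M_\beta$ is the graph of $i\begin{pmatrix}0&1\\1&\beta\end{pmatrix}$. Put $\omega=(\sqrt{\beta^2+4}-\beta)/2=\beta^{-1}+O(\beta^{-3})$. The isometries
$$z\mapsto\frac{(z,-\omega z)}{\sqrt{1+\omega^2}},\qquad z\mapsto\frac{(\omega\bar z,\bar z)}{\sqrt{1+\omega^2}}$$
give rotating discs with loss $0$ and frequencies $\omega$ and $\beta+\omega$. As $d/2=2$, the complete list in Corollary 1 is $(1,\infty)$ and $(-1,\infty)$.

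For $\lambda_n=1$ and $\beta_n=n^\gamma$, a divergent run therefore exists exactly when
$$\tfrac12<\gamma\le1.$$
The resolvents are invertible linear maps, so a tail of such a run extends back to $n_0=1$. For $\gamma=1$, apply Step 2 of the proof of Theorem 1 with $c=0$, $\Pi=I$ and $W=\beta A+B$. It shows that every run has the form
$$x_n=\big(\zeta\,e^{\,i\log n/(1-\alpha)},\ 0\big)+o(1),$$
and $\zeta\ne0$ for the divergent ones. All hypotheses of [6, Theorem 1] except (G) hold here, so (G) cannot simply be deleted from that theorem.

## 4. Concluding remark

For tame finite dimensional data and nondecreasing penalties, these results settle the question raised in [6]. Rigid rotation is the only obstruction to the convergence of a bounded run, and (15) says exactly when it occurs. The proofs use all three restrictions. We make no claim about infinite dimensional spaces, non-definable data or oscillating penalties.
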